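\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Minimax Convergence of Wireless Federated Learning with Stragglers and Unequal Device Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Devices in wireless federated learning (FL) differ in how much data they hold, how often they can be scheduled, and how many local updates they finish in a round. Shi et al.\ bounded the loss of federated averaging under uniform scheduling and equal numbers of local updates, for smooth convex losses with bounded gradient divergence. For the same losses, we determine the best error attainable by any algorithm, up to logarithmic factors, as a function of every device's data size, scheduling frequency and computation budget. We require only that a fastest device is scheduled regularly and that no device holds more than half of the data. The upper bound is attained by an accelerated method in which fast devices solve subproblems for stragglers. The lower bound holds for all randomized algorithms and all adaptive scheduling policies. It shows that this assistance is limited: until the stragglers' own computation suffices, their share of the error decays as $K^{-1/2}$ in the number of rounds $K$, instead of $K^{-1}$, however fast the other devices are. The bound reduces device scheduling to a separable resource allocation problem.
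\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{uch} of the data useful for machine learning is produced on mobile devices and cannot be collected in one place. Federated learning (FL) \cite{mcmahan} trains on such data in rounds. A base station (BS) sends out a model, some devices improve it locally, and the BS combines their replies.

A wireless system does not treat its devices equally. A device with a poor channel is expensive to schedule, and a straggler completes few updates before the round ends. To decide which devices deserve the spectrum, one needs to know what each of these handicaps costs in accuracy, and whether a better training algorithm could avoid the cost.

Building on \cite{wang}, Shi et al.\ \cite[Theorem 3]{shi} analyze federated averaging with $\tau$ local updates and a uniformly random set $\Pi$ of devices per round. For the best model $\tilde w$ of $K$ rounds, their bound is
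\begin{equation}\label{old}
\E\Big\{\frac1{F(\tilde w)-F(w^*)}\Big\}\ge\frac1{\epsilon_0+\rho h(\tau)+B(\Pi)}.
\end{equation}
Here $\epsilon_0$ is at least of order $1/(\tau K)$. At a fixed learning rate, the drift term $\rho h(\tau)$ and the scheduling term $B(\Pi)$ do not decrease with $K$. Sharper analyses of this algorithm appear in \cite{scaffold,wps,patel26}. With smoothness $\beta$, gradient divergence $\delta$, initial distance $R$ and full participation, the bounds of \cite{wps,patel26} give an error of order
\begin{equation}\label{sota}
\frac{\beta R^2}{\tau K}+\min\Big\{\frac{\delta R}{\sqrt K},\frac{(\beta\delta^2R^4)^{1/3}}{K^{2/3}}\Big\}.
\end{equation}
Another line of work asks what any algorithm can achieve. Communication lower bounds are given in \cite{as,wps}, and \cite{patel24} shows that accelerated minibatch methods are optimal among zero-respecting algorithms when divergence is bounded only at the optimum. Closest to our work, \cite{ws} gives nearly tight bounds for finite sums with gradient or proximal oracles. It has no divergence parameter and no separate budgets for the components. An $O(1/\epsilon)$ round bound for Lipschitz losses is obtained in \cite{fedmls}. Recent lower bounds treat interpolation \cite{novoselov} and Hessian similarity with capped participation \cite{rwang}. Unequal speeds are studied for parallel stochastic optimization in \cite{tyurin}, and \cite{luo} chooses unequal scheduling probabilities by minimizing an upper bound for federated averaging. To our knowledge, none of these works determines the joint effect of gradient divergence, local computation and scheduling.

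In this paper, we replace the denominator of \eqref{old} by one that is optimal up to logarithmic factors. We keep the loss assumptions and the resources of a round, and we change the local solver and the aggregation rule. We do not claim a better bound for federated averaging itself. The contributions are as follows.
\begin{itemize}
\item We prove a convergence bound for arbitrary data sizes, scheduling frequencies and computation budgets (Theorem~\ref{upper}). With full participation and equal budgets, it doubles each exponent of $K$ in \eqref{sota}.
\item We prove a matching lower bound for all randomized algorithms and adaptive scheduling policies (Theorem~\ref{lower}). Its main new ingredient is a convex instance that limits how much work other devices can take over from a straggler.
\item We show that the scheduling term is governed by a sum of per-device loads. This turns the choice of frequencies into a separable optimization problem.
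\end{itemize}

Section II describes the model. Section III gives the bounds, the scheduling problem and the algorithm. Section IV evaluates the bounds in two special cases, and Section V concludes. Proofs are in the appendices.

\section{System Model}
Table~\ref{notation} lists the main symbols. The letters $c$ and $C$ denote positive universal constants whose values may change from line to line.

\begin{table}[!t]
\caption{Main Notation}\label{notation}
\centering
\begin{tabular}{cl}
\hline
$\cM$; $M$ & Set of devices; its size\\
$p_i$; $p(\cG)$ & Share of the data on device $i$; $\sum_{i\in\cG}p_i$\\
$K$; $\Pi_k$ & Number of rounds; devices scheduled in round $k$\\
$r_i$; $n_i$ & Scheduling probability; quota of rounds for device $i$\\
$\tau_i$; $\tau$ & Gradient evaluations per round on device $i$; $\max_i\tau_i$\\
$\beta$; $\delta$; $R$ & Smoothness; gradient divergence; bound on $\norm{w^*}$\\
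\hline
\end{tabular}
\end{table}

One BS serves the devices $\cM=\{1,\dots,M\}$. Device $i$ holds a share $p_i>0$ of the data and has loss $F_i:\mathbb R^d\to\mathbb R$. The objective is $F=\sum_ip_iF_i$, and the initial model is $0$.

\subsection{Training Protocol}
Round $k$ has three steps.
\begin{enumerate}
\item A set $\Pi_k\subseteq\cM$ is scheduled, and the BS sends a message to each member.
\item Each $i\in\Pi_k$ evaluates $(F_i,\nabla F_i)$ exactly at no more than $\tau_i\ge1$ adaptively chosen points. The other devices are idle.
\item The scheduled devices upload their results.
\end{enumerate}
We call device $i$ \emph{fast} if $\tau_i=\tau$. In our algorithm an upload is one vector of the size of the model. The lower bound allows messages of any size.

\subsection{Latency Model}
The budget $\tau_i$ is the number of gradients that device $i$ computes in a window of length $t^{\rm cp}$. Suppose that its upload occupies the uplink for $u_i$ seconds, and that it takes part in $n_i$ of the $K$ rounds on average. The expected training time is then $Kt^{\rm cp}+\sum_iu_in_i$. This model is simpler than that of \cite{shi}, and we use it only in Section III-B.

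\subsection{Problem Formulation}
A \emph{scheme} consists of a scheduling policy and a training algorithm that outputs a model $\hat w$. Both may be randomized and may depend on everything observed in earlier rounds. A scheme has \emph{quotas} $n_i\in[0,K]$ if, on every admissible instance, it schedules device $i$ in at most $n_i$ rounds in expectation. We seek the smallest worst-case value of $\E\{F(\hat w)-F(w^*)\}$ over all $K$-round schemes with given quotas.

\section{Joint Training and Device Scheduling}
\subsection{Convergence Analysis}
\begin{assumption}\label{ass}
Each $F_i$ is convex and $\beta$-smooth, and $\norm{\nabla F_i(w)-\nabla F(w)}\le\delta$ for all $i$ and $w$. The function $F$ has a minimizer $w^*$ with $\norm{w^*}\le R$.
\end{assumption}
These are the conditions of \cite{shi} with $\delta=\max_i\delta_i$, except that the losses need not be Lipschitz.

\begin{definition}\label{policy}
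A policy is \emph{regular} if the sets $\Pi_k$ are drawn independently from a fixed distribution such that
\begin{itemize}
\item $\mathbb P(i,j\in\Pi_k)\le r_ir_j$ for $i\ne j$, where $r_i=\mathbb P(i\in\Pi_k)$;
\item $\Pi_k$ contains a fast device with probability at least $1/2$.
\end{itemize}
\end{definition}
The stationary random policy of \cite{shi} is regular. So is independent scheduling with arbitrary $r_i$, provided that some fast device has $r_i\ge1/2$.

Like \eqref{old}, our bound has three terms. The drift term is
\begin{equation}\label{H}
H_K=\sum_ip_i\min\Big\{\frac{\delta R}{\sqrt K},\ \frac{\delta R}K+\frac{\beta R^2}{(\tau_iK)^2},\ \frac{\beta R^2}{K^2}\Big\}.
\end{equation}
To define the scheduling term, fix an accuracy $\epsilon>0$ and put $a=\delta R/\epsilon$ and $b=\sqrt{\beta R^2/\epsilon}$. The \emph{load} of device $i$ is the smallest applicable entry of the following list:
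\begin{equation}\label{load}
v_i(\epsilon)=\min\begin{cases}
ap_i&\text{always},\\
(ap_i)^2/n_i&\text{if }n_i>0,\\
(ap_i/n_i)^2&\text{if }n_i\ge\max\{1/2,\ b\sqrt{p_i}/\tau_i\},\\
0&\text{if }n_i\ge\max\{1/2,\ b\sqrt{p_i}\}.
\end{cases}
\end{equation}
The first entry is the cost of ignoring the device, and the second is the cost of treating its updates as noisy samples. The last two correspond to variance reduction with and without local training. The load is nonincreasing in $\epsilon$ and in $n_i$. Define
\begin{equation}\label{E}
B_K=\inf\Big\{\epsilon>0:\sum_iv_i(\epsilon)\le1\Big\},\qquad
\cE_K=\min\Big\{\beta R^2,\ \frac{\beta R^2}{(\tau K)^2}+H_K+B_K\Big\}.
\end{equation}

\begin{theorem}\label{upper}
Let Assumption~\ref{ass} hold, let the policy be regular, let $K\ge1$ be an integer, and put $n_i=r_iK$. Algorithm~\ref{alg} uses at most $CK\ln^4(2+\tau K+\delta/(\beta R))$ rounds, and its output satisfies
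\[
\E\{F(\hat w)-F(w^*)\}\le C\cE_K,\qquad
\E\Big\{\frac1{F(\hat w)-F(w^*)}\Big\}\ge\frac1{C\cE_K}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{appA}.\end{proof}

The logarithmic factor does not depend on the dimension, the number of devices, or the smallest $p_i$ or $r_i$. The next theorem shows that all three terms are necessary.

\begin{theorem}\label{lower}
Suppose that $p_i\le1/2$ for all $i$. Let $q\le1+\log_2\tau$ be the number of distinct values of $\lfloor\log_2\tau_i\rfloor$. In every sufficiently large dimension, each $K$-round scheme with quotas $(n_i)$ has an instance satisfying Assumption~\ref{ass}, with $(\beta R+\delta)$-Lipschitz losses, on which
\[
\E\{F(\hat w)-F(w^*)\}\ge c\min\Big\{\beta R^2,\ \frac{\beta R^2}{(\tau K)^2}+\frac{H_K}q+B_K\Big\}\ge\frac{c\,\cE_K}q.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{appB}.\end{proof}

Thus a regular policy, run for polylogarithmically more rounds, matches every adaptive policy with the same frequencies up to a factor $Cq$ in the worst-case error.

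\subsection{Device Scheduling}
Fix $K$, the budgets, and a target $\epsilon\le\beta R^2$. Only $B_K$ depends on the quotas, which leads to the problem
\begin{equation}\tag{P}
\min_{0\le n_i\le K}\ \sum_iu_in_i\qquad\text{s.t.}\quad\sum_iv_i(\epsilon)\le1.
\end{equation}
By Theorem~\ref{lower}, the quotas of any scheme with worst-case error below $c\epsilon$ are feasible for (P). Conversely, a feasible point has $B_K\le\epsilon$. It gives a regular policy by independent scheduling with $r_i=n_i/K$, after raising one fast device to $r_i=1/2$ if necessary.

Both sums in (P) are separable. Suppose that all devices use the same entry of \eqref{load} and that the range restrictions are inactive. The second entry then gives $n_i\propto p_iu_i^{-1/2}$, a square-root rule of the kind found in \cite{luo}. The third gives $n_i\propto p_i^{2/3}u_i^{-1/3}$. The fourth requires $n_i=b\sqrt{p_i}$, whatever the channels are.

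\subsection{The Whole Policy}
The algorithm applies acceleration to an average of Moreau envelopes, as in \cite{ws,novoselov}, so its local problem is that of FedProx \cite{fedprox}. Its momentum is adapted from Katyusha \cite{katyusha} and the loopless variants \cite{loopless,qian}, and it stores control variates as in \cite{scaffold}. We add one anchor model for each dyadic range of scheduling probabilities, which avoids polling all devices. We also let a straggler evaluate a single gradient at a point prepared by a fast device. The BS is assumed to know all parameters in \eqref{E}.

\emph{Units.} If $\cE_K=\beta R^2$, return $0$. Otherwise put $\ell=C_0\ln(2+\tau K+\delta/(\beta R))$, where $C_0$ is a large universal constant. Rescale so that $R=\cE_K=1$, and then raise $\delta$ to $1$ if it is smaller. With $v_i=v_i(1)$ and
\[
\bar L_i=\min\{\delta K^{3/2},\ \delta K+\beta/\tau_i^2,\ \beta\},
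\]
we have
\begin{equation}\label{units}
1<\beta\le(\tau K)^2,\qquad\delta\ge1,\qquad\sum_ip_i\bar L_i\le K^2,\qquad\sum_iv_i\le1.
\end{equation}
The last two inequalities hold automatically when $\delta=1$, so raising $\delta$ does no harm.

\emph{Roles.} Each device receives a role and a proximal parameter $\lambda_i$.
\begin{enumerate}
\item Put $i$ in $\cI$ (ignored), $\cN$ (noisy) or $\cV$ (variance reduced) according to whether $v_i$ is attained by the first, the second, or one of the last two entries of \eqref{load}. Break ties arbitrarily.
\item If $i\in\cV$ and $\bar L_i>n_i^2/p_i$, set $L_i^0=n_i^2/p_i$.
\item For every other $i$, set $L_i^0=\bar L_i$ if $\bar L_i<\delta K^{3/2}$. Otherwise set $L_i^0=\bar L_i+\beta/\tau^2$, add $i$ to the set $\cA$ of assisted devices, and move $i$ to $\cN$ if it was in $\cV$.
\item Let $L_i'$ be the least integer power of two with $L_i'\ge\ell^2L_i^0$. If $L_i'<\beta$, set $\lambda_i=1/L_i'$. Otherwise set $\lambda_i=0$ and remove $i$ from $\cA$. In both cases put $L_i=\min\{L_i',\beta\}$.
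\end{enumerate}

\emph{Local update.} For $\lambda>0$, let $w_i^\lambda(x)$ be the result of $\tau_i$ steps of Nesterov's method for strongly convex functions, started at $x$ and applied to
\begin{equation}\label{sub}
\Phi_i(w)=F_i(w)+\frac{\norm{w-x}^2}{2\lambda}.
\end{equation}
Put $g_i^\lambda(x)=(x-w_i^\lambda(x))/\lambda$ and $g_i^0(x)=\nabla F_i(x)$.

\emph{Parameters.} Let $\mathbb B$ be the closed unit ball, and set
\[
J=\lfloor\log_2K\rfloor+2,\quad\kappa=\frac1{\ell^2K},\quad\alpha=(J+1)\kappa,\quad\eta=\frac1{(48\ell K)^2},\quad N=\lceil\ell^3K\rceil.
\]
For $1\le j\le J$ put $\pi_j=2^{-j-1}$ and $\theta_j=\pi_j-\kappa$, and put $\theta_0=1-\kappa-\sum_{j\ge1}\pi_j$. For $i\in\cV$, define $j(i)\in\{1,\dots,J\}$ by $2^{-j(i)}<r_i\le2^{1-j(i)}$.

\begin{algorithm}[!t]
\caption{Accelerated FL with Straggler Assistance}\label{alg}
\begin{algorithmic}[1]
\STATE Set $z=y^0=\dots=y^J=0$, and $c_i=0$ for $i\in\cV$
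\FOR{$N$ iterations}
\STATE $x\gets\alpha z+\sum_{j=0}^J\theta_jy^j$
\STATE For each distinct value $\lambda$ among the $\lambda_i$, wait for a round with a fast device $k$, obtain $g_k^\lambda(x)$, and set $c_i\gets g_k^\lambda(x)$ for all $i\notin\cV$ with $\lambda_i=\lambda$
\STATE In a new round $\Pi$, each $i\in\Pi\setminus\cI$ uploads $g_i$, where $g_i=\nabla F_i(x-\lambda_ic_i)$ if $i\in\cA$, and $g_i=g_i^{\lambda_i}(x)$ otherwise
\STATE $g\gets\sum_ip_ic_i+\sum_{i\in\Pi\setminus\cI}(p_i/r_i)(g_i-c_i)$, and $z_+\gets\mathrm{Proj}_{\mathbb B}(z-\eta g/\alpha)$
\STATE For each $j\ge1$, set $y^j\gets y^0$ with probability $\pi_j$
\STATE $y^0\gets x+\alpha(z_+-z)$, and $z\gets z_+$
\STATE In a new round $\Pi'$, each $i\in\Pi'\cap\cV$ uploads $c_i\gets g_i^{\lambda_i}(y^{j(i)})$
\ENDFOR
\STATE $\bar x\gets\frac1{J+1}\sum_{j=0}^Jy^j$, and $\bar\lambda\gets\sum_ip_i\lambda_i$
\STATE Return $\bar x$ if $\bar\lambda=0$; otherwise wait for a fast device $k$ and return $w_k^{2\bar\lambda}(\bar x)$
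\end{algorithmic}
\end{algorithm}

Let $N'$ be the total number of requests to fast devices in steps 4 and 12, which is known in advance. If these requests are not all served within $4N'$ rounds spent on them, the algorithm stops and returns $0$.

\section{Comparison with Existing Bounds}
\subsection{Uniform Scheduling}
Let $M\ge2$, $p_i=1/M$ and $\tau_i=\tau$, and schedule $m$ devices uniformly, as in \eqref{old}. Write
\[
e(x)=\frac{\beta R^2}{(\tau x)^2}+\min\Big\{\frac{\delta R}x,\frac{\beta R^2}{x^2}\Big\}.
\]
All loads are equal, so $\sum_iv_i\le1$ exactly when some applicable entry of \eqref{load} is at most $1/M$. Up to universal constants, this gives
\[
\cE_K\asymp\min\{\beta R^2,\ e(K)+B_K\},\qquad
B_K\asymp\begin{cases}
\delta R/\sqrt{mK},&mK<M/2,\\
\min\{\delta R/\sqrt{mK},\ e(mK/\sqrt M)\},&mK\ge M/2.
\end{cases}
\]
Here $q=1$ in Theorem~\ref{lower}. Unlike \eqref{old}, the bound has no floor, and for fixed $M$ it is $O(K^{-2})$. Once $mK\ge M/2$, scheduling $\lceil\sqrt M\rceil$ devices gives the same order of $\cE_K$ as scheduling all of them. The minimum in $e(K)$ is at most $(\beta\delta^2R^4)^{1/3}/K^{4/3}$, so $e(K)$ doubles each exponent of $K$ in \eqref{sota}.

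\subsection{Stragglers}
Let all devices take part in every round. For $\epsilon>H_K$, each load $v_i(\epsilon)$ is at most the square of the $i$-th summand of $H_K/\epsilon$. Hence $B_K\le H_K$. If a share $p$ of the data lies on devices with budget $\tau_0$ and all other devices are fast, then
\[
\cE_K\asymp e(K)+p\min\Big\{\frac{\delta R}{\sqrt K},\frac{\beta R^2}{(\tau_0K)^2}\Big\}.
\]
Assistance caps the stragglers' term at $p\delta R/\sqrt K$, whatever $\beta$ is. By Theorem~\ref{lower}, with $q\le2$, this term remains even as $\tau\to\infty$.

\section{Conclusion}
We have determined, up to logarithmic factors, the minimax error of smooth convex FL with bounded gradient divergence and unequal devices. The characterization uses exact gradients, a common divergence bound, regularly available fast devices, and $p_i\le1/2$. Minibatch noise, device-specific divergences and the removal of the logarithmic factors are left open.

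\appendices
\section{Proof of Theorem~\ref{upper}}\label{appA}
The second claim follows from the first by Jensen's inequality. If $\cE_K=\beta R^2$, the first claim follows from smoothness. We therefore work in the units \eqref{units}. Each of $\beta,\delta,\tau,K$ is then at most $e^{3\ell/C_0}$. We take $C_0$ large enough that $\ell\ge\max\{4,J+1\}$.

\begin{lemma}\label{roles}
The roles have the following properties.
\begin{enumerate}
\item[(a)] $\sum_ip_iL_i\le4\ell^2K^2$ and $\delta^2\bar\lambda\le2$.
\item[(b)] $\delta p(\cI)\le1$ and $\delta^2\sum_{i\in\cN}p_i^2/r_i\le2K$.
\item[(c)] If $i\in\cV$, then $i\notin\cA$, $r_i\ge1/(2K)$ and $p_iL_i\le2\ell^2r_i^2K^2$.
\item[(d)] $\delta p(\cA)\le\sqrt K$ and $\delta^2\sum_{i\in\cA}p_i\lambda_i\le\kappa$.
\item[(e)] If $\lambda_i>0$, then $1<\lambda_i\beta\le(\tau/\ell)^2$. If also $i\notin\cA$, then $\lambda_i\beta\le(\tau_i/\ell)^2$. The $\lambda_i$ take $O(\ell)$ distinct values.
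\end{enumerate}
\end{lemma}
\begin{proof}
We always have $L_i\le2\ell^2L_i^0$, $\lambda_i\le1/(\ell^2L_i^0)$ and $L_i^0\le\bar L_i+K^2$. This proves the first part of (a). Under rule 2, we have $n_i^2<p_i\beta$, so $v_i$ is the third entry of \eqref{load}. Hence $p_i\delta^2/L_i^0=v_i$ and $L_i^0\ge\beta/\tau_i^2$. Under rule 3 with $\lambda_i>0$, we have $\bar L_i<\beta$. Hence $\bar L_i\ge\delta K$ and $\delta^2/L_i^0\le\bar L_i/K^2$. Summing and using \eqref{units} proves the second part of (a).

A device moved from $\cV$ to $\cN$ satisfies $p_i\delta K^{3/2}\le n_i^2\le n_iK$. Therefore $(p_i\delta)^2/n_i\le p_i\delta/\sqrt K=p_i\bar L_i/K^2$, and (b) follows from \eqref{units}. A device that stays in $\cV$ has $n_i\ge1/2$ and $L_i^0\le n_i^2/p_i$, which gives (c). On $\cA$ we have $L_i^0\ge\bar L_i=\delta K^{3/2}$, which gives (d). Finally, $L_i^0\ge\beta/\tau^2$ for devices marked as assisted by rule 3, and $L_i^0\ge\beta/\tau_i^2$ for all others. Since the positive $\lambda_i$ are powers of two, (e) follows.
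\end{proof}

Let $f_i(x)$ be the minimum of \eqref{sub} with $\lambda=\lambda_i$, and let $f_i=F_i$ if $\lambda_i=0$. Then $f_i\le F_i$, and $f_i$ is convex and $L_i$-smooth. If $\lambda_i>0$ and $w_i$ minimizes $\Phi_i$, then $\nabla f_i(x)=(x-w_i)/\lambda_i$. Strong convexity of $\Phi_i$ therefore gives
\begin{equation}\label{res}
\norm{(x-w)/\lambda_i-\nabla f_i(x)}\le\norm{\nabla\Phi_i(w)}\quad\text{for all }w.
\end{equation}
In particular, $\norm{\nabla f_i(x)}\le\norm{\nabla F_i(x)}\le G:=2\beta+\delta$ on $\mathbb B$. Put $f=\sum_ip_if_i$.

\begin{lemma}\label{solver}
Let $x\in\mathbb B$, $\lambda>0$ and $Q:=1+\lambda\beta\le3(\tau_i/\ell)^2$. Then $w=w_i^\lambda(x)$ satisfies $\Phi_i(w)-\min\Phi_i\le1$ and $\norm{\nabla\Phi_i(w)}\le1$.
\end{lemma}
\begin{proof}
On an $L$-smooth, $\mu$-strongly convex function, $t$ steps of Nesterov's method give error at most $Le^{-t\sqrt{\mu/L}}$ times the squared initial distance to the minimizer \cite[Sec.~2.2]{nesterov}. Here $\mu=1/\lambda$, $L=Q/\lambda$, and the initial distance is at most $\lambda G$. The error is thus at most $Q\lambda G^2e^{-\ell/\sqrt3}$, and the squared gradient norm is at most $2Q^2G^2e^{-\ell/\sqrt3}$. Since $\lambda\le Q\le\tau^2$, both are at most $1$ when $C_0$ is large.
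\end{proof}

By Lemma~\ref{roles}(e), Lemma~\ref{solver} applies to every call of the local solver in steps 4, 5 and 9. From \eqref{res},
\begin{equation}\label{own}
\norm{g_i^{\lambda_i}(y)-\nabla f_i(y)}\le1\qquad(i\notin\cA,\ y\in\mathbb B).
\end{equation}
Now let $i\notin\cV$ and $\lambda_i>0$. The point $w=x-\lambda_ic_i$ was computed by a fast device $k$, so $\norm{\nabla\Phi_i(w)}\le\norm{\nabla\Phi_k(w)}+2\delta\le3\delta$. For $i\in\cA$, we have $g_i-c_i=\nabla\Phi_i(w)$. Combining these facts with \eqref{res} and \eqref{own},
\begin{equation}\label{base}
\norm{c_i-\nabla f_i(x)}\le3\delta,\quad\norm{g_i-c_i}\le4\delta,\quad\norm{g_i-\nabla f_i(x)}\le6\delta\qquad(i\notin\cV).
\end{equation}
These bounds are immediate when $\lambda_i=0$.

An assisted device supplies an inexact oracle in the sense of \cite{dgn}. Indeed, convexity of $F_i$ gives $f_i(y)\ge F_i(w)+\ip{g_i}{y-w}-\lambda_i\norm{g_i}^2/2$ for every $y$. Also $f_i(x)\le F_i(w)+\lambda_i\norm{c_i}^2/2$. Subtracting,
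\begin{equation}\label{cut}
f_i(x)+\ip{g_i}{y-x}-f_i(y)\le\frac{\lambda_i}2\norm{g_i-c_i}^2\le\frac92\lambda_i\delta^2\qquad(i\in\cA).
\end{equation}

We first analyze the algorithm without its limit on waiting. The weights satisfy $\alpha+\sum_{j=0}^J\theta_j=1$, $\theta_0\ge1/4$ and $\theta_j\ge\pi_j/2$ for $j\ge1$. Hence $x$, $z$ and all $y^j$ stay in $\mathbb B$. For $i\in\cV$,
\begin{equation}\label{weights}
r_i/4\le\pi_{j(i)}\le r_i/2,\qquad\min\{\theta_0,\theta_{j(i)}\}\ge r_i/8,\qquad\kappa\le r_i/4.
\end{equation}
Let $x^*$ minimize $f$ on $\mathbb B$. Define $Z=\norm{z-x^*}^2$ and
\[
T_i=\norm{c_i-g_i^{\lambda_i}(y^{j(i)})}^2,\qquad
\Psi=\sum_{j=0}^J\big(f(y^j)-f(x^*)\big)+16\eta\sum_{i\in\cV}\frac{p_i^2}{r_i^2}T_i.
\]
A subscript $+$ denotes the value after one iteration.

\begin{lemma}\label{step}
Conditionally on the history up to the end of step 4,
\[
\E\Psi_+\le(1-\kappa)\Psi+\frac{\alpha^2}{2\eta}(Z-\E Z_+)+C\alpha.
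\]
\end{lemma}
\begin{proof}
\emph{Descent.} Let $s=\alpha(z_+-z)$. The projection step gives
\[
\alpha\ip g{z_+-x^*}\le\frac{\alpha^2}{2\eta}(Z-Z_+)-\frac{\norm s^2}{2\eta}.
\]
By Lemma~\ref{roles}(a), $f$ is $1/(2\eta)$-smooth. Since $y^0_+=x+s$ and $\ip{\nabla f(x)-g}s\le\eta\norm{g-\nabla f(x)}^2+\norm s^2/(4\eta)$, we get
\begin{equation}\label{descent}
f(y_+^0)\le f(x)+\alpha\ip g{x^*-z}+\eta\norm{g-\nabla f(x)}^2+\frac{\alpha^2}{2\eta}(Z-Z_+).
\end{equation}

\emph{Bias.} Let $\tilde g=\sum_ip_i\tilde g_i$, where $\tilde g_i=g_i$ for $i\in\cA\cap\cN$ and $\tilde g_i=\nabla f_i(x)$ otherwise. By \eqref{own}, \eqref{base} and Lemma~\ref{roles}(b),(d),
\begin{equation}\label{bias}
\norm{\E g-\tilde g}\le3\delta p(\cI)+1\le4,\qquad\norm{\tilde g-\nabla f(x)}\le6\sqrt K.
\end{equation}
Write $\Delta_i(y)=f_i(y)-f_i(x)-\ip{\nabla f_i(x)}{y-x}\ge0$ and $\Delta(y)=\sum_{i\in\cV}p_i\Delta_i(y)$. By \eqref{cut} and Lemma~\ref{roles}(d),
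\[
f(x)+\ip{\tilde g}{y-x}\le f(y)-\Delta(y)+5\kappa\quad\text{for all }y.
\]
We have $\alpha(x^*-z)=\alpha(x^*-x)+\sum_j\theta_j(y^j-x)$ and $\norm{x^*-z}\le2$. Hence
\begin{equation}\label{lin}
f(x)+\alpha\ip{\E g}{x^*-z}\le\alpha f(x^*)+\sum_{j=0}^J\theta_j\big(f(y^j)-\Delta(y^j)\big)+5\kappa+8\alpha.
\end{equation}

\emph{Variance.} Let $\Sigma$ be the covariance matrix of the scheduling indicators. It is positive semidefinite and has nonpositive off-diagonal entries. Thus, for any vectors $\xi_i$,
\[
\sum_{i\ne j}\Sigma_{ij}\ip{\xi_i}{\xi_j}\le-\sum_{i\ne j}\Sigma_{ij}\norm{\xi_i}\norm{\xi_j}\le\sum_i\Sigma_{ii}\norm{\xi_i}^2.
\]
It follows that $\E\norm{g-\E g}^2\le2\sum_{i\notin\cI}(p_i^2/r_i)\norm{g_i-c_i}^2$. For $i\in\cV$, put
\[
A_i=\norm{g_i-g_i^{\lambda_i}(y^{j(i)})}^2+\norm{g_i-g_i^{\lambda_i}(y^0)}^2.
\]
Using \eqref{base}, \eqref{bias} and Lemma~\ref{roles}(b), we obtain
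\begin{equation}\label{var}
\E\norm{g-\nabla f(x)}^2\le CK+4\sum_{i\in\cV}\frac{p_i^2}{r_i}(A_i+T_i).
\end{equation}

\emph{Stored vectors.} Step 7 gives $\E f(y_+^j)=(1-\pi_j)f(y^j)+\pi_jf(y^0)$ for $j\ge1$. If the anchor of device $i$ moves, its error $T_i$ becomes at most $2T_i+4A_i$. Step 9 then resets the error to zero with probability $r_i$. By \eqref{weights},
\begin{equation}\label{table}
\E T_{i,+}\le(1-r_i)\big[(1+\pi_{j(i)})T_i+4\pi_{j(i)}A_i\big]\le(1-r_i/2)T_i+2r_iA_i.
\end{equation}

\emph{Summation.} Combine \eqref{descent} with \eqref{lin}--\eqref{table}. The coefficient of $f(y^0)-f(x^*)$ is $\theta_0+\sum_{j\ge1}\pi_j=1-\kappa$. For $j\ge1$, that of $f(y^j)-f(x^*)$ is $\theta_j+1-\pi_j=1-\kappa$. The coefficient of $16\eta p_i^2T_i/r_i^2$ is $1-r_i/4\le1-\kappa$. The remaining term for $i\in\cV$ is $36\eta p_i^2A_i/r_i$.

Smoothness and convexity give $\norm{\nabla f_i(y)-\nabla f_i(x)}^2\le2L_i\Delta_i(y)$. With \eqref{own}, this yields $A_i\le4L_i(\Delta_i(y^{j(i)})+\Delta_i(y^0))+16$. By Lemma~\ref{roles}(c) and the choice of $\eta$,
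\[
36\eta\frac{p_i^2}{r_i}A_i\le\frac{r_i}8p_i\big(\Delta_i(y^{j(i)})+\Delta_i(y^0)\big)+C\eta Kp_i^2.
\]
By \eqref{weights}, the negative terms in \eqref{lin} absorb the first part. What is left is $O(\eta K+\kappa+\alpha)=O(\alpha)$.
\end{proof}

We now unroll Lemma~\ref{step}. Since $0\le Z\le4$, summation by parts gives $\sum_{t<N}(1-\kappa)^{N-1-t}\E(Z_t-Z_{t+1})\le4$. Also $\Psi_0\le(J+1)G+(G+1)^2\le e^\ell$ and $\kappa N\ge\ell$. By convexity,
\begin{equation}\label{fbar}
\E f(\bar x)-f(x^*)\le\frac{\E\Psi_N}{J+1}\le1+\frac{2(J+1)\kappa^2}\eta+C\le C.
\end{equation}
Moreover, $f(x^*)\le f(w^*)\le F(w^*)$. If $\bar\lambda=0$, then $f=F$, and \eqref{fbar} is the required bound.

Suppose that $\bar\lambda>0$. Let $w_i$ minimize \eqref{sub} for $x=\bar x$ and $\lambda=\lambda_i$, with $w_i=\bar x$ if $\lambda_i=0$. Put $\bar w=\sum_ip_iw_i$ and $\varrho=\sum_ip_i\norm{w_i-\bar x}\ge\norm{\bar w-\bar x}$. The functions $F_i-F$ are $\delta$-Lipschitz and have weighted sum zero. Jensen's inequality and Cauchy--Schwarz therefore give
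\[
f(\bar x)\ge F(\bar w)-\delta\varrho+\frac{\varrho^2}{2\bar\lambda}.
\]
Lemma~\ref{roles}(e) implies $\tau>\ell$ and $1+2\bar\lambda\beta\le3(\tau/\ell)^2$. So Lemma~\ref{solver} applies in step 12, and
\[
F_k(\hat w)+\frac{\norm{\hat w-\bar x}^2}{4\bar\lambda}\le F_k(\bar w)+\frac{\varrho^2}{4\bar\lambda}+1.
\]
Replacing $F_k$ by $F$ costs at most $\delta(\norm{\hat w-\bar x}+\varrho)$. Consequently,
\[
F(\hat w)\le f(\bar x)+2\delta\varrho-\frac{\varrho^2}{4\bar\lambda}+\bar\lambda\delta^2+1\le f(\bar x)+5\bar\lambda\delta^2+1\le f(\bar x)+11.
\]
Together with \eqref{fbar}, this proves $\E F(\hat w)-F(w^*)\le C$.

It remains to restore the limit on waiting. We have $\ell\le N'\le C\ell^4K$, and at most $4N'+2N$ rounds are used. Each waiting round serves a request with probability at least $1/2$. By Hoeffding's inequality, the algorithm stops early with probability at most $e^{-N'/2}\le1/\beta$. Its error is then at most $\beta/2$, which adds at most $1/2$ to the expectation. \hfill$\square$

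\section{Proof of Theorem~\ref{lower}}\label{appB}
We set $R=1$. The instances are direct sums of zero-chains in random orthogonal directions, following \cite{ws,carmon}. For $s>0$, let
\[
\varphi_s(t)=\begin{cases}0,&t\le0,\\t^2/(2s),&0\le t\le s,\\t-s/2,&t\ge s.\end{cases}
\]
In $\mathbb R^n$, let $V_j$ be the span of the first $j$ coordinate vectors.

A \emph{block} has a set $\cG$ of owners, a radius $\varrho$, and two convex $C\beta$-smooth functions on $\mathbb R^n$. Owners hold $\phi^{\rm in}$, and all other devices hold $\phi^{\rm out}$. We require the following.
\begin{itemize}
\item $\norm{\nabla\phi^{\rm in}-\nabla\phi^{\rm out}}\le C\delta$ everywhere.
\item Both gradients map $V_j$ into $V_{j+1}$ for every $j<n$.
\item The average $\bar\phi=p(\cG)\phi^{\rm in}+(1-p(\cG))\phi^{\rm out}$ has a minimizer of norm at most $\varrho$.
\end{itemize}
Each block has a \emph{counter}, initially $0$. In a round, each scheduled device $i$ copies the counter and updates its copy $\tau_i$ times. An update leaves $j$ unchanged if the gradient of that device's function maps $V_j$ into $V_j$, and otherwise increases $j$ by one. The counter then becomes the largest copy. If its value after $K$ rounds is $j$, the \emph{gap} of the block is $\inf_{V_j}\bar\phi-\min\bar\phi$. The gap depends only on the sequence of scheduled sets.

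\begin{lemma}\label{lift}
Take finitely many blocks with disjoint owner sets and $\sum_t\varrho_t^2\le1$. Suppose that block $t$ has gap at least $\Gamma_t$ with probability at least $1/4$ under every random schedule obeying the quotas. Then, in every sufficiently large dimension, each scheme has expected error at least $c\sum_t\Gamma_t$ on some instance of the kind described in Theorem~\ref{lower}.
\end{lemma}
\begin{proof}
Give the blocks disjoint coordinates, $D$ in total. Let $\Phi_i$ be the sum of the functions held by device $i$, and let $\Phi=\sum_ip_i\Phi_i$. The component of $\nabla\Phi_i-\nabla\Phi$ in block $t$ has norm at most $C\delta$ for an owner and $Cp(\cG_t)\delta$ for any other device. The owner sets are disjoint, so $\norm{\nabla\Phi_i-\nabla\Phi}\le C\delta$.

\emph{Step 1: tolerance to small coordinates.} Add $\mu\norm x^2/2$ to every block function, where $0<\mu\le\beta$. Call a resulting function $\phi$. It is $\mu$-strongly convex and $\beta'$-smooth, with $\beta'=C\beta$. For $\sigma>0$, put $\sigma_l=\sigma(1+2\beta'\sqrt D/\mu)^l$ and
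\[
\tilde\phi(x)=\min_{|v_l|\le\sigma_l\ \forall l}\phi(x-v)=\max_g\Big\{\ip gx-\phi^*(g)-\sum_l\sigma_l|g_l|\Big\}.
\]
The conjugate $\phi^*$ is $1/\beta'$-strongly convex and $1/\mu$-smooth. The function $\tilde\phi$ is convex and $\beta'$-smooth, and its gradient is the maximizing $g$.

Let $P_j$ be the projection onto $V_j$. Suppose that $\nabla\phi(V_j)\subseteq V_k$ with $k\in\{j,j+1\}$, and that $|x_l|\le\sigma$ for all $l>j$. We claim that
\begin{equation}\label{robust}
\tilde\phi(x)=\tilde\phi(P_kx),\qquad\nabla\tilde\phi(x)=\nabla\tilde\phi(P_kx)\in V_k.
\end{equation}
Let $g^0=\nabla\phi(P_jx)\in V_k$, and let $g$ be the maximizer over $V_k$, which depends only on $P_kx$. Its optimality condition is $P_k(x-\nabla\phi^*(g))=v$, where $v\in V_k$ and $|v_l|\le\sigma_l$. Since $\nabla\phi^*(g^0)=P_jx$, strong convexity gives
\[
\norm{g-g^0}^2/\beta'\le\ip{P_kx-P_jx-v}{g-g^0},
\]
so $\norm{g-g^0}\le2\beta'\sqrt D\sigma_k$. For $l>k$, it follows that $|x_l-\partial_l\phi^*(g)|\le\sigma+\norm{g-g^0}/\mu\le\sigma_l$. Hence $g$ is the unrestricted maximizer. The same argument applies to $P_kx$, which proves \eqref{robust}.

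Form $\tilde\Phi_i$ from these functions, and subtract constants so that $\tilde\Phi_i(0)=0$. We have $\nabla\tilde\phi(x)=\nabla\phi(x-v)$ for a minimizing $v$. Thus the passage from $\phi$ to $\tilde\phi$ changes gradients by a uniformly small amount as $\sigma\to0$. Choose $\mu$ small and then $\sigma$ small. The divergence stays at most $C\delta$, and is still zero if $\delta=0$. The average $\tilde\Phi$ is arbitrarily close to $\Phi-\Phi(0)$ on the ball of radius $3$. It also has a minimizer of norm at most $2$. To see this, note that $\Phi+\mu\norm\cdot^2/2$ has its minimizer in the unit ball, and $\nabla\tilde\Phi$ points outward on the unit sphere around that minimizer.

\emph{Step 2: unbounded queries.} We modify the functions outside a ball. Other modifications with the same purpose appear in \cite{carmon,everest}. Let $U\in\mathbb R^{d\times D}$ have orthonormal columns. Put $t(w)=1+\varphi_1(\norm w-2)$ and $x(w)=w/t(w)$, so that $\norm{x(w)}\le5/2$. Define
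\[
\hat\Phi_i(x)=\tilde\Phi_i(U^{\mathsf T}x),\qquad F_i(w)=t(w)\big[\hat\Phi_i(x(w))+4\beta'\big].
\]
Let $\gamma_i(x)=4\beta'+\hat\Phi_i(x)-\ip{\nabla\hat\Phi_i(x)}x$. On the ball of radius $5/2$, this function lies in $[0,4\beta']$ and is $C\beta'$-Lipschitz. Convexity of $\hat\Phi_i$ gives
\[
F_i(w)=\max_{\norm x\le5/2}\big\{\ip{\nabla\hat\Phi_i(x)}w+\gamma_i(x)t(w)\big\},
\]
so $F_i$ is convex. Its gradient is $\nabla\hat\Phi_i(x(w))+\gamma_i(x(w))\nabla t(w)$. The maps $x(\cdot)$ and $\nabla t$ are bounded and Lipschitz with universal constants, and $|\gamma_i-\gamma_j|\le C\delta$ on the ball. Hence the $F_i$ are $C\beta$-smooth and $C(\beta+\delta)$-Lipschitz, with divergence at most $C\delta$.

Now $\tilde\Phi+4\beta'\ge0$ and $t\ge1$, with $t=1$ on the ball of radius $2$. So $F$ has a minimizer in that ball, and
\begin{equation}\label{gapF}
F(w)-\min F\ge\tilde\Phi(U^{\mathsf T}x(w))-\min\tilde\Phi.
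\end{equation}
The functions $cF_i(2w)$ form an admissible instance. This fixed rescaling changes the error only by the factor $c$, and we suppress it.

\emph{Step 3: random rotation.} Draw $U$ uniformly. We may assume that every scheduled device uses all its queries, and we pair each query with one update of its counters. Consider an ideal run in which each query is answered after setting to zero all columns of $U$ beyond the device's updated counters.

In this run, a query is determined by the scheme's randomness and the columns within the device's counters before the query. The event that those counters take given values is determined by the same data. The same statements hold for the output and the final counters. Conditionally on these data, every other column $\mathbf u$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. Thus
\[
\mathbb P\big(|\ip{\mathbf u}{x(w)}|>\sigma\big)\le\frac{25}{4\sigma^2(d-D)}.
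\]
There are $D$ columns and at most $M\tau K+1$ queries and outputs. Hence none of these events occurs, except with a probability that tends to zero as $d\to\infty$, uniformly over schemes.

When none occurs, \eqref{robust} shows by induction that the real and ideal runs coincide. Moreover, the coordinates of $U^{\mathsf T}x(\hat w)$ beyond the final counters are at most $\sigma$ in absolute value. By \eqref{gapF}, the error is then at least the sum of the gaps, less an amount that Step 1 makes arbitrarily small. Taking expectations proves the bound on average over $U$, and hence for some $U$.
\end{proof}

We use four kinds of blocks. Block (a) is a version of Nesterov's chain \cite{nesterov}, and (c) splits it between two groups as in \cite{as,ws}. Block (d) is new. It starts from the maximum function of Nemirovski and Yudin \cite{ny}, and inserts a chain between consecutive coordinates while preserving convexity and bounded divergence.

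\begin{lemma}\label{blocks}
Let $\cG\ne\emptyset$, $p=p(\cG)$, $L=\max_{i\in\cG}\tau_i$ and $\varrho>0$, and let $S\ge1$ be an integer. For each item below, there is a block with owners $\cG$ and radius $\varrho$ whose gap is at least $c$ times the stated quantity:
\begin{enumerate}
\item[(a)] $\beta\varrho^2/(\tau K)^2$, for every schedule;
\item[(b)] $\min\{p\delta\varrho,\beta\varrho^2\}$, if no owner is ever scheduled;
\item[(c)] $p\min\{\delta\varrho/S,\beta\varrho^2/S^2\}$, if $p\le1/2$ and at most $S$ rounds contain an owner;
\item[(d)] $p\min\{\delta\varrho/\sqrt S,\beta\varrho^2/(LS)^2\}$, if at most $S$ rounds contain an owner.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Blocks (a) and (c).} On $\mathbb R^n$, let $x_0=\varrho/\sqrt n$ be a constant. Put $s=x_0/n$ and $\chi(t)=s(\varphi_s(t)+\varphi_s(-t))$. Let $W_1$ and $W_2$ be the sums of $\chi(x_{l-1}-x_l)$ over odd and even $l\in\{1,\dots,n\}$, respectively. Each is convex, $2$-smooth and $(\varrho/n)$-Lipschitz. Their sum has minimum $0$ at $(x_0,\dots,x_0)$. If $x_n=0$, Jensen's inequality gives $W_1+W_2\ge n\chi(s)=\varrho^2/(2n^2)$.

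For (a), take $n=\tau K+1$ and $\phi^{\rm in}=\phi^{\rm out}=\beta(W_1+W_2)$. The counter never exceeds $\tau K$.

For (c), take $n=2S+1$, $\nu=\min\{\beta,\delta n/\varrho\}$, $\phi^{\rm in}=\nu W_1$ and $\phi^{\rm out}=\nu pW_2/(1-p)$. An owner can move the counter only from an even to an odd value, and any other device only from an odd to an even value. The final counter is therefore at most $2S$, and the gap is at least $p\nu\varrho^2/(2n^2)$.

\emph{Block (b).} Take $n=1$, $\nu=\min\{\beta,p\delta/\varrho\}$, $\phi^{\rm out}=\nu x^2/2$ and $\phi^{\rm in}=\nu x^2/2-\nu\varrho x/p$. Only an owner can move the counter, and the gap at counter $0$ is $\nu\varrho^2/2$.

\emph{Block (d).} Put $k_0=S+1$, $A=\varrho/\sqrt{3k_0}$ and $s=A/(4k_0)$. A \emph{cell} is a vector $\xi=(\xi_0,\dots,\xi_L)$, with head $y=\xi_0$ and tail $z=\xi_L$. Let $\bar\xi_0=y$, $\bar\xi_L=z$, and $\bar\xi_l=\sqrt L\,\xi_l$ for $0<l<L$. Define
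\[
Q(\xi)=\frac Ls\sum_{l=1}^L(\bar\xi_{l-1}-\bar\xi_l)^2,\qquad
\psi(\xi)=\varphi_s(y-2z)-2\varphi_s(y-z),
\]
and put $\gamma=Q+\psi$ and $\zeta=-y-\psi$. These functions have four properties.
\begin{enumerate}
\item[(i)] Both $\gamma$ and $\gamma+\zeta=Q-y$ are convex, and $\gamma\ge0$. Indeed,
\[
\gamma=\Big[Q-\frac{(y-z)^2}s\Big]+\Big[\frac{(y-z)^2}s-2\varphi_s(y-z)\Big]+\varphi_s(y-2z).
\]
The first bracket is a positive semidefinite quadratic form by Cauchy--Schwarz. The other two terms are convex and nonnegative.
\item[(ii)] $\gamma$ is $CL^2/s$-smooth, and $\zeta$ is $3$-Lipschitz and $C/s$-smooth.
\item[(iii)] If $z=0$, then $\partial_z\psi=0$ and $\zeta=\varphi_s(y)-y\ge-s/2$. Also $\zeta(0)=0$ and $\nabla\gamma(0)=0$.
\item[(iv)] If every $\bar\xi_l$ equals $A$, then $\gamma=0$, $\zeta=-A$ and $\norm\xi^2\le3A^2$.
\end{enumerate}

Let $\operatorname{smax}(v)=\max_\pi\{\ip\pi v-s\norm\pi^2/2\}$, where $\pi$ ranges over probability vectors. This function is convex, nondecreasing and $1/s$-smooth. It commutes with adding a common constant to all entries, and it is at least $\max_kv_k-s/2$. Its gradient is the projection of $v/s$ onto the simplex, so it vanishes in every entry with $v_k\le\max_lv_l-s$.

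The block consists of $k_0$ consecutive cells, $x=(\xi^1,\dots,\xi^{k_0})$. With $\nu=\min\{\delta,\beta s/L^2\}$, set
\[
h(x)=\operatorname{smax}\big(-A,\ \zeta(\xi^1)-2s,\ \zeta(\xi^2)-4s,\ \dots,\ \zeta(\xi^{k_0})-2k_0s\big),
\]
\[
\phi^{\rm out}=\nu\sum_k\gamma(\xi^k),\qquad\phi^{\rm in}=\phi^{\rm out}+\nu h.
\]
Moving $\sum_k\gamma(\xi^k)$ inside $\operatorname{smax}$ makes every entry convex, by (i). Hence $\phi^{\rm in}$ is convex. The component of $\nabla h$ in cell $k$ is $\pi_k\nabla\zeta(\xi^k)$, where $\pi$ is the gradient of $\operatorname{smax}$. By (ii), $h$ is $3$-Lipschitz and $C/s$-smooth. This gives the required smoothness and divergence.

Next let $x\in V_j$, and let cell $k$ contain coordinate $j+1$. The tail of this cell is zero, and so are all later cells. By (iii), the entry of cell $k$ in $h$ exceeds all later entries by more than $s$. Thus $\nabla h$ vanishes on later cells, and within cell $k$ it involves only the head. Within that cell, $\nabla\psi$ also involves only the head, and $Q$ couples only neighboring coordinates. So both $\nabla\phi^{\rm in}(x)$ and $\nabla\phi^{\rm out}(x)$ lie in $V_{j+1}$. If coordinate $j+1$ is a head, then cell $k$ is zero and $\nabla\phi^{\rm out}(x)\in V_j$.

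It follows that only an owner can move the counter onto a head. Heads are $L+1$ coordinates apart, so at most one new head is reached per round. If at most $S$ rounds contain an owner, the counter never enters the last cell.

By (i) and (iv), $\bar\phi=\phi^{\rm out}+p\nu h$ attains its minimum $-p\nu(A+s/2)$ when every $\bar\xi^k_l$ equals $A$. This point has norm at most $\varrho$. If the last cell is zero, then $\bar\phi\ge-p\nu(2k_0s+s/2)$. The gap is therefore at least
\[
p\nu(A-2k_0s)=\frac p2\min\Big\{\frac{\delta\varrho}{\sqrt{3k_0}},\frac{\beta\varrho^2}{12L^2k_0^2}\Big\}.\qedhere
\]
\end{proof}

We now prove the theorem. It suffices to bound the error from below by each term separately.

\emph{Optimization term.} Block (a) with $\varrho=1$ and Lemma~\ref{lift} give $c\beta/(\tau K)^2$.

\emph{Drift term.} From \eqref{H},
\[
H_K\le\min\Big\{\frac\delta K,\frac\beta{K^2}\Big\}+\sum_ip_i\min\Big\{\frac\delta{\sqrt K},\frac\beta{(\tau_iK)^2}\Big\}.
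\]
Since all $p_i\le1/2$, some set $\cG$ has $1/4\le p(\cG)\le1/2$. Block (c) with these owners, $S=K$ and $\varrho=1$ gives $c$ times the first term. For the second, group the devices by $\lfloor\log_2\tau_i\rfloor$. One group carries at least a fraction $1/q$ of the sum, and we apply block (d) to it with the same $S$ and $\varrho$. The larger of the two bounds is at least $cH_K/q$.

\emph{Scheduling term.} Let $0<\epsilon<\min\{B_K,\beta\}$, and rescale the losses so that $\epsilon=1$. Then $\beta>1$ and $\sum_iv_i>1$. We must show that the error is at least $c$. Every device with positive load lies in one of the sets
\begin{align*}
\cM_1&=\{i:n_i<1/2\},\\
\cM_2&=\{i:1/2\le n_i<\sqrt{p_i\beta}/\tau_i\},\\
\cM_3&=\{i:\max\{1/2,\sqrt{p_i\beta}/\tau_i\}\le n_i<\sqrt{p_i\beta}\}.
\end{align*}
One of these sets has total load above $1/3$. In each case we find blocks with $\Gamma_t=c\min\{\omega_t\varrho_t,\varrho_t^2\}$ and $\norm\omega\ge c$. Choosing $\varrho_t=\omega_t/\norm\omega$ then gives $\sum_t\Gamma_t=c\min\{\norm\omega,1\}\ge c$, and Lemma~\ref{lift} finishes the proof.

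For $\cM_2$ or $\cM_3$, give each device its own block, with $S_i=\lceil2n_i\rceil\le4n_i$. By Markov's inequality, device $i$ is scheduled at most $S_i$ times with probability at least $1/2$. On $\cM_2$, use block (d) and $\omega_i=p_i\delta/\sqrt{n_i}$, noting that $p_i\beta/(\tau_in_i)^2>1$. On $\cM_3$, use block (c) and $\omega_i=p_i\delta/n_i$, noting that $p_i\beta/n_i^2>1$. In both cases $v_i\le\omega_i^2$, so $\norm\omega^2>1/3$.

For $\cM_1$, list the devices in decreasing order of $p_i/n_i$, with those having $n_i=0$ first. Cut the list into consecutive groups $\cG_1,\cG_2,\dots$, closing a group as soon as its quotas sum to at least $1/4$. Each group has total quota below $3/4$, so with probability at least $1/4$ none of its members is ever scheduled. Use block (b) and $\omega_t=p(\cG_t)\delta$. For $i\in\cG_{t+1}$, the ordering gives $p_i\delta/n_i\le4\omega_t$. Bound the load by the first entry of \eqref{load} on $\cG_1$ and by the second entry elsewhere. Then
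\[
\frac13<\sum_{i\in\cM_1}v_i\le\omega_1+4\sum_t\omega_t\omega_{t+1}\le\norm\omega+4\norm\omega^2.
\]
Hence $\norm\omega\ge c$, which completes the proof. \hfill$\square$

\end{document}
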